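# An optimal-rate PAC-Bayesian bound for deterministic classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a disintegrated PAC-Bayesian bound for models trained by gradient flow or gradient descent, with no randomness beyond the data and the initialisation. In the existing bounds of this kind, the complexity term does not decay with the sample size $m$. We replace it by $V_T/m$, where $V_T$ is computed from the empirical variances of the per-example gradients and Hessians along the training path. The loss being certified need only be measurable. For smooth objectives with $N$ parameters and a fixed horizon, the dimension-dependent part of the bound improves from $\sqrt{N/m}$ to $\sqrt N/m$. We show that this rate is minimax optimal, that every term of $V_T$ is needed, and that the rate fails without our regularity condition on the Hessian.

## 1. Introduction

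PAC-Bayesian bounds usually concern randomised predictors, whereas most models are trained and deployed without noise. Clerico et al. (2022) observed that a random initialisation is enough to apply the disintegrated bounds of Catoni (2007), Blanchard and Fleuret (2007) and Rivasplata et al. (2020). Let $h_0\sim\rho_0$, and let $h_t$ follow the gradient flow of an objective $C_s$ built on $m$ examples. For a loss in $[0,1]$, their main result (Proposition 3 there) gives, with probability at least $1-\delta$,

$$\mathrm{kl}\big(\mathcal L_s(h_T)\,\|\,\mathcal L_{\mathcal Z}(h_T)\big)\le\frac{\Gamma+\log\frac{2\sqrt m}{\delta}}{m},\qquad \Gamma=\log\frac{\rho_0(h_0)}{\rho_0(h_T)}+\int_0^T\Delta C_s(h_t)\,dt. \tag{1}$$

Clerico et al. (2025) extended this to discrete-time methods. In both works, the complexity charges for all the movement and contraction caused by training, including the part that any other sample would have caused too.

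Faster rates are known in neighbouring settings. For Langevin algorithms, Mou et al. (2018) obtained expected gaps of order $1/m$, and Negrea et al. (2019) obtained gradient-variance bounds from priors built on random subsamples. Luo et al. (2022) used such priors to get a $1/m^2$ complexity term with high probability. These results rely on noise injected at every step. Luo et al. also treat a deterministic method, but its updates are rounded in a way that depends on the prior's subsample.

For unmodified gradient methods, the stability bounds of Hardt et al. (2016) need a Lipschitz loss. The perturbation arguments of Neu et al. (2021) and Lemire Paquin et al. (2026) pay for the sensitivity of the loss to the parameters. Watkins and Arora (2026) prove privacy of gradient descent by a change of variables, with the noise placed in the objective.

We show that the initialisation alone gives the fast rate. For the same output $h_T$ as in (1), and any measurable loss in $[0,1]$, we prove

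$$\mathrm{kl}\big(\mathcal L_s(h_T)\,\|\,\mathcal L_{\mathcal Z}(h_T)\big)\le\frac{2V_T}{m^2}+\frac{\log(2m)+6\kappa\log\frac1\delta}{m}. \tag{2}$$

Here $V_T$ is a variance term evaluated on the single training trajectory, and $\kappa$ is bounded in terms of the curvature and the horizon. No data are held out from training. To our knowledge, this is the first bound with this rate for noiseless gradient training and arbitrary bounded losses.

Section 3 gives an inequality that contains (1) as a special case. Section 4 derives (2) from it under smoothness assumptions on the objective. Section 5 gives matching lower bounds, and Section 6 covers gradient descent. Section 7 shows that no fixed prior can give the same rate.

## 2. Notation and setting

The dataset is $s=(z_1,\dots,z_m)\sim\mu^m$, with $m\ge2$ labelled examples in $\mathcal Z$. Hypotheses lie in $\mathcal H=\mathbb R^N$. The loss $\ell(h,z)$ takes values in an interval $I$ and is $\mu$-integrable for each $h$. All functions are assumed jointly measurable. For non-empty $J\subseteq[m]=\{1,\dots,m\}$, set

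$$\mathcal L_J(h)=\frac1{|J|}\sum_{i\in J}\ell(h,z_i),\qquad \mathcal L_s=\mathcal L_{[m]},\qquad\mathcal L_{\mathcal Z}(h)=\int\ell(h,z)\,d\mu(z).$$

The algorithm draws $h_0$ from a positive density $\rho_0$, independently of $s$. It solves $\partial_th_t=-\nabla C_s(h_t)$ up to a fixed time $T$ and returns $h_T$. Every objective below is twice continuously differentiable, and its flow exists on $[0,T]$ from every starting point. We write $\rho_T$ for the density of $h_T$ given $s$.

Probabilities and expectations are over $(s,h_0)$. The expected generalisation gap is

$$\mathcal G=\mathbb E\big[\mathcal L_{\mathcal Z}(h_T)-\mathcal L_s(h_T)\big].$$

We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathsf N$ for the standard normal distribution function. Finally, $\mathrm{kl}(u\|v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}$.

## 3. Disintegrated bounds from backward flows

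Fix $0\le k<m$. Let $\mathcal J$ be a non-empty family of $k$-element subsets of $[m]$ that is *balanced*: every index belongs to the same number of its members. We write $\langle\cdot\rangle$ for the average over $J\in\mathcal J$.

For each $J$, let $C_J$ be an objective that depends only on $(z_i)_{i\in J}$, with $C_\emptyset=0$. Let $\pi_J$ be the push-forward of $\rho_0$ under the time-$T$ flow of $C_J$. To evaluate $\pi_J$ at the trained model, we run this flow backwards:

$$\partial_tg^J_t=-\nabla C_J(g^J_t),\qquad g^J_T=h_T.$$

Define

$$\Gamma_J=\log\frac{\rho_0(h_0)}{\rho_0(g^J_0)}+\int_0^T\big(\Delta C_s(h_t)-\Delta C_J(g^J_t)\big)\,dt, \tag{3}$$

with $\Gamma_J=+\infty$ if the backward solution does not reach time $0$.

Clerico et al. (2022, Section 5.6) use a backward flow to evaluate a prior learnt during a first training phase on separate data. Here the backward flow runs over the whole horizon on part of $s$, so that the two Laplacians in (3) can cancel.

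**Proposition 1** *Let $\Psi:I^2\to(-\infty,+\infty]$ be measurable and convex in its first argument, and suppose that*

$$\xi=\max_{J\in\mathcal J}\ \mathbb E\int e^{\Psi(\mathcal L_{J^c}(h),\mathcal L_{\mathcal Z}(h))}\,d\pi_J(h)<\infty.$$

*Then*

$$\mathbb E\exp\Big(\Psi\big(\mathcal L_s(h_T),\mathcal L_{\mathcal Z}(h_T)\big)-\langle\Gamma_J\rangle\Big)\le\xi. \tag{4}$$

*Hence, for $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\Psi\big(\mathcal L_s(h_T),\mathcal L_{\mathcal Z}(h_T)\big)\le\langle\Gamma_J\rangle+\log\frac\xi\delta.$$

**Proof** By Liouville's formula, the time-$T$ flow of $C_s$ has Jacobian determinant $\exp(-\int_0^T\Delta C_s(h_t)dt)$, and similarly for $C_J$. The flows are injective, so $\Gamma_J=\log(\rho_T(h_T)/\pi_J(h_T))$. Therefore

$$\mathbb E\,e^{\Psi(\mathcal L_{J^c}(h_T),\mathcal L_{\mathcal Z}(h_T))-\Gamma_J}=\mathbb E\int_{\{\rho_T>0\}}e^{\Psi(\mathcal L_{J^c}(h),\mathcal L_{\mathcal Z}(h))}\,d\pi_J(h)\le\xi.$$

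Since $\mathcal J$ is balanced, $\langle\mathcal L_{J^c}\rangle=\mathcal L_s$. Averaging over $J$ and using the convexity of $\Psi$ and of the exponential gives (4). Markov's inequality gives the last claim. ∎

The averaging step is the device that Hoeffding (1963) used for U-statistics. For $k=0$ it is not needed, convexity can be dropped, and we recover Proposition 3 of Clerico et al. (2022).

Because $\pi_J$ is independent of the examples outside $J$, the usual estimates for a fixed hypothesis bound $\xi$. For $\ell\in[0,1]$ we use two of them:

* If $\Psi(u,v)=(m-k)\,\mathrm{kl}(u\|v)$ and $m-k\ge8$, then $\xi\le2\sqrt{m-k}$ (Maurer, 2004).
* If $\Psi(u,v)=\gamma(v-u)-\frac{\gamma^2}{8(m-k)}$ with $\gamma\in\mathbb R$, then $\xi\le1$ (Hoeffding, 1963).

## 4. A variance bound under gradient flow dynamics

From now on, $C_J(h)=\frac1{|J|}\sum_{i\in J}c(h,z_i)$ and $C_s=C_{[m]}$. The surrogate $c$ may include a regulariser and need not be related to $\ell$. We make three assumptions.

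* **(A1)** $\rho_0=e^{-U}$, with $U$ twice continuously differentiable and $\nabla^2U\preceq\sigma^{-2}\mathrm{Id}$.
* **(A2)** $-M_-\mathrm{Id}\preceq\nabla^2c(h,z)\preceq M_+\mathrm{Id}$ for all $h,z$, where $M_\pm\ge0$. We set $M=M_++M_-$.
* **(A3)** $\|\nabla^2c(h,z)-\nabla^2c(h',z)\|_F\le R\|h-h'\|$ for all $h,h',z$.

A Gaussian with covariance $\sigma^2\mathrm{Id}$ satisfies (A1). Under (A2), all the flows are $C^1$ diffeomorphisms of $\mathbb R^N$.

Define the empirical standard deviations $v_1$ and $v_2$ by

$$v_1(h)^2=\frac1{m-1}\sum_{i=1}^m\|\nabla c(h,z_i)-\nabla C_s(h)\|^2,\qquad v_2(h)^2=\frac1{m-1}\sum_{i=1}^m\|\nabla^2c(h,z_i)-\nabla^2C_s(h)\|_F^2.$$

Our complexity term is

$$V_T=\frac1{\sigma^2}\left(\int_0^Te^{M_+t}v_1(h_t)\,dt\right)^2+\left(\int_0^Te^{Mt}\big(v_2(h_t)+Rt\,v_1(h_t)\big)\,dt\right)^2. \tag{5}$$

The argument studies the displacement $u_J(h_0)=g_0^J-h_0$ caused by going forwards along $C_s$ and backwards along $C_J$. For fixed $s$, this is a $C^1$ vector field. For any such field, write

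$$\mathcal Du=\nabla U\cdot u-\nabla\cdot u.$$

The first lemma bounds $\Gamma_J$ by $\mathcal Du_J$ plus a quadratic remainder.

**Lemma 2** *Assume (A1)–(A3), and fix $s$, $J$ and $h_0$. Let $a_t=\|\nabla C_J(h_t)-\nabla C_s(h_t)\|$ and $b_t=\|\nabla^2C_J(h_t)-\nabla^2C_s(h_t)\|_F$, and set*

$$A_J=\int_0^Te^{M_+t}a_t\,dt,\qquad B_J=\int_0^Te^{Mt}(b_t+Rt\,a_t)\,dt.$$

*Then, at $h_0$,*

$$\|u_J\|\le A_J,\qquad\|\nabla u_J\|_F\le B_J,\qquad\|\nabla u_J\|\le e^{MT}-1,\qquad\Gamma_J\le\mathcal Du_J+\frac12\left(\frac{A_J^2}{\sigma^2}+B_J^2\right).$$

**Proof** Write $g_t=g_t^J$ and $w_t=g_t-h_t$. Then $w_T=0$ and

$$\partial_tw_t=-\bar H_tw_t+(\nabla C_s-\nabla C_J)(h_t),$$

where $\bar H_t\preceq M_+\mathrm{Id}$ is the average of $\nabla^2C_J$ over the segment from $h_t$ to $g_t$. Thus $-\partial_t\|w_t\|\le M_+\|w_t\|+a_t$ almost everywhere. Grönwall's inequality gives

$$\|w_t\|\le\int_t^Te^{M_+(r-t)}a_r\,dr. \tag{6}$$

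At $t=0$ this is the first claim.

Let $H_t=\nabla^2C_s(h_t)$, $\tilde H_t=\nabla^2C_J(g_t)$ and $E_t=\tilde H_t-H_t$. The Jacobians of the two forward flows, at $h_0$ and $g_0$ respectively, solve

$$\partial_tP_t=-H_tP_t,\qquad\partial_t\tilde P_t=-\tilde H_t\tilde P_t,\qquad P_0=\tilde P_0=\mathrm{Id}.$$

By (A2), both have norm at most $e^{M_-t}$, and their inverses have norm at most $e^{M_+t}$. The matrix $W_t=\tilde P_t^{-1}P_t$ satisfies

$$W_0=\mathrm{Id},\qquad W_T=\mathrm{Id}+\nabla u_J,\qquad\partial_tW_t=\tilde P_t^{-1}E_tP_t,\qquad\partial_t\log\det W_t=\operatorname{tr}E_t.$$

Since $\|E_t\|\le M$, we get $\|W_T-\mathrm{Id}\|\le\int_0^TMe^{Mt}dt=e^{MT}-1$. This is the third claim.

Put $\beta_t=e^{Mt}\|E_t\|_F$, so that $\|W_t-\mathrm{Id}\|_F\le\int_0^t\beta_r\,dr$. By (A3), $\|E_t\|_F\le b_t+R\|w_t\|$. Inserting (6) and exchanging the integrals,

$$\int_0^T\beta_t\,dt\le\int_0^Te^{Mt}b_t\,dt+R\int_0^Ta_r\int_0^re^{Mt+M_+(r-t)}\,dt\,dr\le B_J.$$

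This proves the second claim.

For the last claim, note that

$$\partial_t\big(\operatorname{tr}W_t-\log\det W_t\big)=\operatorname{tr}\big(\tilde P_t^{-1}E_t\tilde P_t(W_t-\mathrm{Id})\big)\le\beta_t\int_0^t\beta_r\,dr.$$

Integrating gives $\nabla\cdot u_J-\log\det W_T\le B_J^2/2$. By (3),

$$\Gamma_J=U(h_0+u_J)-U(h_0)-\log\det W_T.$$

Assumption (A1) bounds $U(h_0+u_J)-U(h_0)$ by $\nabla U\cdot u_J+\|u_J\|^2/(2\sigma^2)$, which completes the proof. ∎

The term $\mathcal Du_J$ is linear in the displacement, and bounding it pointwise would lose the rate. It is, however, centred under $\rho_0$, and a second change of variables controls it. For Gaussian measures this technique comes from Ramer's formula (Ramer, 1974; Üstünel and Zakai, 2000). We prove the form that we need.

**Lemma 3** *Assume (A1). Let $u$ be a $C^1$ vector field, and let $\lambda>0$ satisfy $\lambda\sup_h\|\nabla u(h)\|\le1/2$. Then*

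$$\int\exp\left(\lambda\,\mathcal Du-\lambda^2\Big(\frac{\|u\|^2}{\sigma^2}+\|\nabla u\|_F^2\Big)\right)d\rho_0\le1.$$

**Proof** The map $h\mapsto h-\lambda u(h)$ is injective and has positive Jacobian determinant. Hence

$$\int e^{-U(h-\lambda u(h))}\det\big(\mathrm{Id}-\lambda\nabla u(h)\big)\,dh\le1.$$

By (A1), $U(h-\lambda u)\le U(h)-\lambda\nabla U\cdot u+\lambda^2\|u\|^2/(2\sigma^2)$. If $\|X\|\le1/2$, then $|\operatorname{tr}X^j|\le2^{2-j}\|X\|_F^2$ for $j\ge2$, so

$$\log\det(\mathrm{Id}-X)=-\sum_{j\ge1}\frac{\operatorname{tr}X^j}{j}\ge-\operatorname{tr}X-\|X\|_F^2.$$

Substituting both estimates, with $X=\lambda\nabla u$, gives the result. ∎

We can now state the main result. Let $\bar V\in[0,\infty]$ be any constant such that $V_T\le\bar V$ for all $(s,h_0)$. The choice $\bar V=\infty$ is always allowed.

**Proposition 4** *Assume (A1)–(A3). Fix $1\le k<m$, let $\mathcal J$ consist of all $k$-element subsets of $[m]$, and let $\Psi$ and $\xi$ be as in Proposition 1. Set*

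$$\omega=\frac1k-\frac1m,\qquad\Lambda=\min\left\{e^{MT}-1,\ \sqrt{\omega\bar V}\right\}.$$

*For any $\delta\in(0,1)$ and any $\lambda>0$ with $\lambda\Lambda\le1/2$, with probability at least $1-\delta$,*

$$\Psi\big(\mathcal L_s(h_T),\mathcal L_{\mathcal Z}(h_T)\big)\le\Big(\frac12+\lambda\Big)\,\omega V_T+\log\xi+\Big(1+\frac1\lambda\Big)\log\frac1\delta. \tag{7}$$

**Proof** The forward path does not depend on $J$. The variance formula for sampling without replacement therefore gives the identities

$$\langle a_t^2\rangle=\omega\,v_1(h_t)^2,\qquad\langle b_t^2\rangle=\omega\,v_2(h_t)^2.$$

By Minkowski's integral inequality,

$$Q:=\big\langle A_J^2/\sigma^2+B_J^2\big\rangle\le\omega V_T. \tag{8}$$

Let $\bar u=\langle u_J\rangle$. Lemma 2, the linearity of $\mathcal D$ and Jensen's inequality give

$$\langle\Gamma_J\rangle\le\mathcal D\bar u+\frac Q2,\qquad\frac{\|\bar u\|^2}{\sigma^2}+\|\nabla\bar u\|_F^2\le Q,\qquad\|\nabla\bar u\|\le\Lambda.$$

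Write $\Psi_T$ for the left-hand side of (7). By (4), and by Lemma 3 applied for each fixed $s$,

$$\mathbb E\,e^{\Psi_T-\mathcal D\bar u-Q/2}\le\xi,\qquad\mathbb E\,e^{\lambda\mathcal D\bar u-\lambda^2Q}\le1.$$

Apply Hölder's inequality with weights $\theta=\lambda/(1+\lambda)$ and $1-\theta=\theta/\lambda$. The terms in $\mathcal D\bar u$ cancel, leaving

$$\mathbb E\exp\Big(\theta\big[\Psi_T-(\tfrac12+\lambda)Q\big]\Big)\le\xi^\theta. \tag{9}$$

Markov's inequality and (8) give (7). ∎

The subsets and backward flows appear only in the proof. Given the constants in (A1)–(A3), $V_T$ is computed from the training trajectory alone.

**Corollary 5** *Assume (A1)–(A3) and $\ell\in[0,1]$.*

*(a) For even $m\ge16$, inequality (2) holds with probability at least $1-\delta$, where*

$$\kappa=\max\Big\{1,\ \min\big\{e^{MT}-1,\sqrt{\bar V/m}\big\}\Big\}\le e^{MT}.$$

*(b) For every $m\ge2$,*

$$|\mathcal G|\le\frac12\sqrt{\frac{\mathbb EV_T}{m(m-1)}}.$$

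*(c) Fix $\delta$ and consider a sequence of problems with $m\to\infty$ and $\bar V=o(m)$. With probability at least $1-\delta$,*

$$\mathcal L_{\mathcal Z}(h_T)\le\mathcal L_s(h_T)+(1+o(1))\sqrt{\frac{\log(1/\delta)}{2m}}.$$

**Proof** (a) Take $k=m/2$, so that $\omega=1/m$. Apply (7) with $\Psi=\frac m2\mathrm{kl}$, $\xi\le\sqrt{2m}$ and $\lambda=1/(2\kappa)$.

(b) Take $k=m-1$ and $\Psi(u,v)=\gamma(v-u)-\gamma^2/8$. Apply Jensen's inequality in (9) and let $\lambda\to0$. This gives $\gamma\mathcal G-\gamma^2/8\le\mathbb EQ/2$. With $\gamma=4\mathcal G$ we get $\mathcal G^2\le\mathbb EQ/4$, and (8) concludes.

(c) We may assume $\bar V\ge1$. Take $k=\lceil\sqrt{m\bar V}\rceil=o(m)$, so that $\omega\bar V\to0$, and $\lambda=(4\omega\bar V)^{-1/2}$. For the linear choice of $\Psi$, the right-hand side of (7) is at most $\log(1/\delta)+o(1)$. Now set $\gamma=\sqrt{8(m-k)\log(1/\delta)}$. ∎

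The bound in (c) matches Hoeffding's bound for $m$ fresh test points, including the constant.

## 5. Analysis and discussion

### 5.1. Optimality of the variance term

By Pinsker's inequality, (2) bounds the gap by $\sqrt{V_T}/m$ plus a confidence term. The next result shows that $\sqrt{V_T}/m$ has the right order. We write $\asymp$ for equality up to absolute constant factors. The proof is in Appendix A.

**Proposition 6** *Let $m\ge2$. Consider classification problems with the 01-loss and $\rho_0=\mathcal N(0,\sigma^2\mathrm{Id})$.*

*(i) Fix positive $a,b,R,\sigma,M_\pm,T$ with $MT\le1$. Over all problems, in any dimension, that satisfy (A2), (A3), $v_1\le a$ and $v_2\le b$,*

$$\sup\mathcal G\asymp\min\left\{1,\ \frac Tm\Big(\frac a\sigma+b+RTa\Big)\right\}.$$

*(ii) Take instead $M_-=R=b=0$, with $a,\sigma,M_+,T>0$ arbitrary, and let $A=a(e^{M_+T}-1)/(\sigma M_+)$. Then*

$$\mathsf N(A/m)-\frac12\le\sup\mathcal G\le\frac{A}{2\sqrt{m(m-1)}}.$$

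*(iii) Fix $N\ge2$, $T=1$ and $\sigma^2=1/N$. Over all problems on $\mathbb R^N$ with $\|\nabla c\|\le1$, $\|\nabla^2c\|\le1$ and $\nabla^2c$ 1-Lipschitz in operator norm,*

$$\sup\mathcal G\asymp\min\{1,\sqrt N/m\}.$$

*(iv) If the Lipschitz condition on $\nabla^2c$ is removed from (iii), then $\sup\mathcal G\ge0.3$ whenever $N\ge2\times10^5\,m$. This holds for every $\sigma>0$, and with $c$ infinitely differentiable.*

Part (i) shows that none of the three contributions to (5) can be dropped.

### 5.2. Dependence on the number of parameters

The variance $1/N$ in part (iii) is the one used by Clerico et al. (2022, Section 7). On this class $v_1\le\sqrt2$, $v_2\le\sqrt{2N}$ and $R\le\sqrt N$, so $V_T=O(N)$. Corollary 5(a) gives

$$\mathcal L_{\mathcal Z}(h_T)-\mathcal L_s(h_T)=O\left(\frac{\sqrt N}{m}+\sqrt{\frac{\log(m/\delta)}{m}}\right).$$

The gap therefore vanishes whenever $N=o(m^2)$, and by part (iii) this range cannot be enlarged. On the same class, (1) can be vacuous once $N$ is a large multiple of $m$ (Section 7). By part (iv), no bound can pass the threshold $N\asymp m$ uniformly if it controls only the first two derivatives in these norms.

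### 5.3. Dependence on the horizon

The weight $e^{M_+t}$ in (5) is necessary. In Proposition 6(ii), the ratio of the lower to the upper bound tends to $\sqrt{2/\pi}$ as $m\to\infty$ and $A/m\to0$, whatever the value of $T$. We do not claim that the weight $e^{Mt}$ or the factor $\kappa$ is sharp when $MT$ is large.

For a given $m$ and a long horizon, (1) can be smaller than (2). Using each with confidence parameter $\delta/2$, one may report the better of the two.

One can also evaluate Proposition 1 directly, which requires no smoothness constants. For even $m$, take $\mathcal J=\{J,J^c\}$ with $|J|=m/2$, a split in the spirit of Mhammedi et al. (2019). This costs two backward runs, each on half of the data. Under (A1)–(A3), its complexity has the same order in expectation:

$$\mathbb E\,\frac{\Gamma_J+\Gamma_{J^c}}2\le\frac{\mathbb EV_T}{2m}.$$

To see this, note that $\mathbb Ee^{-\Gamma_J}\le1$, so $\mathbb E\Gamma_J$ is well defined. By exchangeability it depends only on $|J|$. Averaging over all half-samples, the proof of Proposition 4 gives $\mathbb E\exp(\lambda[\langle\Gamma_J\rangle-(\frac12+\lambda)V_T/m])\le1$. Jensen's inequality and $\lambda\to0$ give the claim.

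### 5.4. Mini-batch training

Suppose the objective at time $t$ is $\sum_i\alpha_i(t)c(\cdot,z_i)$, where the weights are non-negative, sum to one, are piecewise constant, and are fixed in advance. Assume also $\|\nabla c\|\le G$ and $\|\nabla^2c\|_F\le F$, and let $T_i=\int_0^T\alpha_i(t)dt$.

For $J=[m]\setminus\{i\}$, define $C_J$ by deleting the $i$-th term. It still satisfies (A2) and (A3). The proofs of Proposition 1, Lemma 2 and (9), with $\Lambda=e^{MT}-1$, apply unchanged to time-dependent objectives. Now $a_t\le G\alpha_i(t)$ and $b_t\le F\alpha_i(t)$, so $\mathcal G^2\le\mathbb EQ/4$ yields

$$|\mathcal G|\le\frac{e^{MT}}2\Big(\frac G\sigma+F+RTG\Big)\Big(\frac1m\sum_{i=1}^mT_i^2\Big)^{1/2}.$$

When all examples receive the same total weight, the last factor is $T/m$, whatever the batch size. For batches we prove this only in expectation.

## 6. Discrete-time dynamics

The results carry over to gradient descent with no discretisation error. Consider $h_{n+1}=h_n-\eta\nabla C_s(h_n)$ for $0\le n<K$, with $\eta>0$ and $\eta M_+<1$. Let $p=(1-\eta M_+)^{-1}$ and $q=1+\eta M_-$, and define

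$$V_K=\frac1{\sigma^2}\left(\eta\sum_{n=0}^{K-1}p^{n+1}v_1(h_n)\right)^2+\left(\eta\sum_{n=0}^{K-1}p^{n+1}q^n\big(v_2(h_n)+Rp\eta(n+1)v_1(h_n)\big)\right)^2.$$

**Proposition 7** *Under (A1)–(A3), Proposition 4 and Corollary 5 hold for $h_K$, with $V_K$ in place of $V_T$ and $(pq)^K$ in place of $e^{MT}$. Here $\pi_J$ is the law obtained after $K$ steps on $C_J$.*

The proof is in Appendix B. If $\eta M_+\le1/2$, then $(pq)^K\le e^{2M\eta K}$. The upper bounds of Section 5.2 therefore hold for gradient descent with $\eta K$ bounded.

## 7. Linear models

Let $c(h,(x,y))=\hat\ell(h\cdot\varphi(x),y)$ with $\|\varphi\|\le1$. Suppose $\hat\ell$ is convex in its first argument and its first three derivatives are bounded by $1$, as for the logistic loss. We can take $M_-=0$ and $M_+=R=1$, and we have $v_1,v_2\le\sqrt2$. Thus

$$V_T\le2T^2e^{2T}\big(\sigma^{-2}+(1+T)^2\big),$$

and the dimension enters only through $\sigma$.

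The linear loss allows an exact comparison with (1). Write $z=y\varphi(x)$ and $c(h,z)=-h\cdot z$, and take $T=1$ and $\rho_0=\mathcal N(0,\mathrm{Id}/N)$. Then $h_T=h_0+\bar z$, where $\bar z$ is the sample mean. The two complexity terms are

$$\Gamma=Nh_0\cdot\bar z+\frac N2\|\bar z\|^2,\qquad\frac{V_T}m=\frac{Nv_1^2}m\le\frac N{m-1}.$$

When $\|\bar z\|$ is of order one, $\Gamma$ is of order $N$, while our term is at most of order $N/m$.

A different fixed prior would not close this gap. Let $\pi$ be any density chosen without knowledge of $\mu$ or $s$. Draw $\zeta$ uniformly from $\{\pm N^{-1/2}\}^N$, and let $\mu$ be the point mass at $\zeta$. Then

$$\mathbb E_\zeta\,\mathrm{KL}(\rho_T\|\pi)\ge\mathrm I(\zeta;h_T)=\iota N.$$

Here $\mathrm I$ denotes mutual information, and $\iota>0$ is the mutual information between a random sign and its sum with an independent standard Gaussian. So for some $\mu$, the complexity $\log(\rho_T(h_T)/\pi(h_T))$ has mean at least $\iota N$, however accurately it is evaluated.

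## 8. Conclusion

For smooth objectives, the complexity of deterministic gradient training can be measured by how much the examples disagree along the path. At a fixed horizon this gains a factor $m$ in the complexity term, for both gradient flow and gradient descent. For gradient flow, the resulting rate for the expected gap is minimax optimal.

The variance bound uses global curvature constants, which may be large for deep networks. The backward-flow bound of Proposition 1 avoids them, and we have not evaluated it empirically. A variance bound using only the curvature met along the path, and a high-probability version for mini-batches, remain to be proved.

## Appendix A. Proof of Proposition 6

The upper bounds follow from Corollary 5(b) and $\mathcal G\le1$. Indeed, $\sqrt{V_T}\le eT(a/\sigma+b+RTa)$ in (i), $V_T\le A^2$ in (ii), and $V_T=O(N)$ in (iii).

### A.1. A common construction

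Let the input $z$ be uniform on $[L]$, and let every label be $+1$. Split $h$ into blocks $h^1,\dots,h^L\in\mathbb R^n$. Given functions $\chi,\psi,f$ on $\mathbb R^n$, set

$$c(h,z)=\psi(h^z)+\sum_{y=1}^L\chi(h^y),\qquad\ell(h,z)=\mathbf 1\{f(h^z)\le0\}.$$

The sample variance of vectors $x_1,\dots,x_m$ equals $\frac1{2m(m-1)}\sum_{i\ne j}\|x_i-x_j\|^2$. Distinct blocks are orthogonal, so

$$v_1\le\sup\|\nabla\psi\|,\qquad v_2\le\sup\|\nabla^2\psi\|_F.$$

A block whose index appears $r$ times in $s$ follows the gradient flow of $\chi+\frac rm\psi$. Let $\mathrm{err}_r$ be the probability that $f\le0$ at its endpoint.

Let $r\sim\mathrm{Bin}(m-1,1/L)$. The count of a training input has the law of $r+1$. The count of a fresh input has the law of $r$ plus an independent Bernoulli$(1/L)$ variable. Hence

$$\mathcal G=(1-1/L)\,\mathbb E[\mathrm{err}_r-\mathrm{err}_{r+1}]. \tag{10}$$

As $L\to\infty$, this tends to $\mathrm{err}_0-\mathrm{err}_1$. In the examples below, the constants in (A2) and (A3) and the bounds on $v_1,v_2$ do not depend on $L$.

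### A.2. The gradient term

Take $n=1$, $\chi(x)=M_+x^2/2$, $\psi(x)=-ax$ and $f(x)=x$. Then $e^{M_+T}x_T=x_0+r\sigma A/m$, so $\mathrm{err}_r=\mathsf N(-rA/m)$. This proves (ii). Since $A\ge aT/\sigma$, it also shows that in (i)

$$\sup\mathcal G\ge\mathsf N\Big(\frac{aT}{\sigma m}\Big)-\frac12. \tag{11}$$

For (iii), take $n=1$, $L=N$, $\chi=0$, $\psi(x)=-x$ and $f(x)=x$. Now $\mathrm{err}_r=\mathsf N(-r\sqrt N/m)$, which decreases in $r$. Since $\mathbb E[r\sqrt N/m]\le1$, we have $r\sqrt N/m\le2$ with probability at least $1/2$. On that event,

$$\mathrm{err}_r-\mathrm{err}_{r+1}\ge\mathsf N'(3)\min\{1,\sqrt N/m\}.$$

Together with (10), this proves (iii).

### A.3. The Hessian term

Let $\varepsilon=b/\sqrt n$ and $\tau=n^{-1/4}$, and take

$$\chi=0,\qquad f(x)=\sum_{j=1}^n\sin(x_j/\tau),\qquad\psi=-\varepsilon\tau^2f.$$

Then $v_2\le b$, $v_1\le b\tau$ and $\|\nabla^2c\|\le\varepsilon$, and (A3) holds with constant $\varepsilon/\tau$. The last three bounds vanish as $n\to\infty$, so the problem belongs to the class in (i) for large $n$.

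By symmetry, $\mathrm{err}_0\ge1/2$. For $r=1$, each rescaled coordinate $\vartheta=x_j/\tau$ solves $\partial_t\vartheta=(\varepsilon/m)\cos\vartheta$. Therefore, uniformly in $\vartheta_0$,

$$\sin\vartheta_T=\sin\vartheta_0+\frac{\varepsilon T}m\cos^2\vartheta_0+O(\varepsilon^2).$$

The coordinates are independent, with $\vartheta_0\sim\mathcal N(0,\sigma^2/\tau^2)$. We have $\mathbb E\sin\vartheta_0=0$ and $\mathbb E\cos^2\vartheta_0=\frac12(1+e^{-2\sigma^2/\tau^2})\to\frac12$. By the central limit theorem for bounded triangular arrays, $n^{-1/2}f(x_T)$ converges in law to $\mathcal N\big(\frac{bT}{2m},\frac12\big)$. Letting $L\to\infty$ and then $n\to\infty$ gives

$$\sup\mathcal G\ge\mathsf N\Big(\frac{bT}{\sqrt2\,m}\Big)-\frac12. \tag{12}$$

### A.4. The third-derivative term

For $\varepsilon,\tau>0$, take

$$\chi(x)=\varepsilon\tau^2\sum_{j=1}^n\cos(x_j/\tau),\qquad\psi(x)=-\frac{\pi m\tau}T\sum_{j=1}^nx_j,\qquad f(x)=-\sum_{j=1}^n\sin(x_j/\tau).$$

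Then $v_2=0$, $v_1\le\pi m\tau\sqrt n/T$ and $\|\nabla^2c\|\le\varepsilon$, and (A3) holds with constant $\varepsilon/\tau$. The rescaled coordinates solve

$$\partial_t\vartheta=\varepsilon\sin\vartheta+r\pi/T.$$

For $r=0$ the flow is odd, so $\mathrm{err}_0\ge1/2$. For $r=1$, write $\vartheta_t=\vartheta_0+\pi t/T+d_t$. Then $|d_t|\le\varepsilon t$. Since $\int_0^T\sin(\vartheta_0+\pi t/T)dt=\frac{2T}\pi\cos\vartheta_0$, we get

$$\Big|d_T-\frac{2\varepsilon T}\pi\cos\vartheta_0\Big|\le\frac{\varepsilon^2T^2}2.$$

A Taylor expansion of $-\sin\vartheta_T=\sin(\vartheta_0+d_T)$ now gives

$$\Big|-\sin\vartheta_T-\sin\vartheta_0-\frac{2\varepsilon T}\pi\cos^2\vartheta_0\Big|\le\varepsilon^2T^2. \tag{13}$$

For (i), set $\tau=aT/(\pi m\sqrt n)$ and $\varepsilon=R\tau$. The problem belongs to the class for large $n$. As in A.3, $n^{-1/2}f(x_T)$ converges in law to $\mathcal N\big(\frac{RaT^2}{\pi^2m},\frac12\big)$. Hence

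$$\sup\mathcal G\ge\mathsf N\Big(\frac{\sqrt2\,RaT^2}{\pi^2m}\Big)-\frac12. \tag{14}$$

For $x\ge0$ we have $\mathsf N(x)-\frac12\ge\mathsf N'(1)\min\{1,x\}$. Taking the largest of (11), (12) and (14) proves (i).

For (iv), use the same construction with $T=1$, $\varepsilon=0.1$, $n=2\times10^4$ and $L=10m$. Choose $\tau$ small enough that $\|\nabla c\|\le1$, and leave any extra coordinates unused. For $r=1$, the summands of $f(x_T)$ are independent and lie in $[-1,1]$. By (13), each has mean at least $0.1/\pi-0.01>0.02$. Hoeffding's inequality gives $\mathrm{err}_1\le e^{-4}$. Since $\mathbb P(r=0)\ge0.9$ and $L\ge20$, equation (10) yields

$$\mathcal G\ge0.95\,\big(0.9\,(\tfrac12-e^{-4})-0.1\big)>0.3.\qquad∎$$

## Appendix B. Proof of Proposition 7

The update map $h\mapsto h-\eta\nabla C_J(h)$ is the gradient of a $p^{-1}$-strongly convex function. It is therefore a $C^1$ diffeomorphism with $p$-Lipschitz inverse, and its Jacobian has norm at most $q$. Define $g_n$ by $g_K=h_K$ and $g_{n+1}=g_n-\eta\nabla C_J(g_n)$, and let $u_J=g_0-h_0$.

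Use $a_n,b_n,H_n,\tilde H_n,E_n$ as in Lemma 2. Put $S_n=\mathrm{Id}-\eta H_n$ and $\tilde S_n=\mathrm{Id}-\eta\tilde H_n$. Starting from the identity, let $P_{n+1}=S_nP_n$ and $\tilde P_{n+1}=\tilde S_n\tilde P_n$, and set $W_n=\tilde P_n^{-1}P_n$. Then $W_K=\mathrm{Id}+\nabla u_J$, and a change of variables gives

$$\Gamma_J:=\log\frac{\rho_K(h_K)}{\pi_J(h_K)}=U(h_0+u_J)-U(h_0)-\log\det W_K.$$

With this definition, (4) holds by the same proof. It remains to establish Lemma 2 with $(pq)^K$ in place of $e^{MT}$ and

$$A_J=\eta\sum_{n<K}p^{n+1}a_n,\qquad B_J=\eta\sum_{n<K}p^{n+1}q^n\big(b_n+Rp\eta(n+1)a_n\big).$$

*Displacement.* The Lipschitz bound on the inverse update gives $\|g_n-h_n\|\le p(\|g_{n+1}-h_{n+1}\|+\eta a_n)$. Hence

$$\|g_n-h_n\|\le\eta\sum_{r=n}^{K-1}p^{r-n+1}a_r,$$

and in particular $\|u_J\|\le A_J$.

*Jacobian.* Since $S_n-\tilde S_n=\eta E_n$,

$$W_{n+1}-W_n=\eta\tilde P_{n+1}^{-1}E_nP_n=X_nW_n,\qquad X_n=\eta\tilde P_{n+1}^{-1}E_n\tilde P_n.$$

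Using $\|E_n\|\le M$ and $pq-1=p\eta M$, we get

$$\|\nabla u_J\|\le\sum_{n<K}\eta Mp^{n+1}q^n=(pq)^K-1.$$

Both $W_{n+1}-W_n$ and $X_n$ have Frobenius norm at most $\beta_n=\eta p^{n+1}q^n\|E_n\|_F$. By (A3) and the displacement bound,

$$\|\nabla u_J\|_F\le\sum_{n<K}\beta_n\le\eta\sum_{n<K}p^{n+1}q^nb_n+R\eta^2\sum_{r<K}p^{r+2}a_r\sum_{n\le r}q^n\le B_J.$$

*Determinant.* Let $\phi(W)=\operatorname{tr}(W-\mathrm{Id})-\log\det W$. Then

$$\phi(W_{n+1})-\phi(W_n)=\operatorname{tr}\big(X_n(W_n-\mathrm{Id})\big)+\big[\operatorname{tr}X_n-\log\det(\mathrm{Id}+X_n)\big].$$

The first term is at most $\beta_n\sum_{r<n}\beta_r$. The matrix $X_n$ is similar to $\eta\tilde S_n^{-1}E_n$, so the bracket equals $y(1)-y(0)-y'(0)$, where $y(t)=-\log\det(\tilde S_n+t\eta E_n)$. For $t\in[0,1]$ we have $\tilde S_n+t\eta E_n\succeq p^{-1}\mathrm{Id}$. Thus $y''\le\eta^2p^2\|E_n\|_F^2\le\beta_n^2$, and the bracket is at most $\beta_n^2/2$. Summing over $n$,

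$$\nabla\cdot u_J-\log\det W_K=\phi(W_K)\le\frac12\Big(\sum_{n<K}\beta_n\Big)^2\le\frac{B_J^2}2.$$

Together with (A1), this gives the last inequality of Lemma 2. The proofs of Proposition 4 and Corollary 5 now apply with sums in place of integrals. ∎
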